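\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{\Large Self-Financing Coupling of Electricity Markets with Smooth Costs:\\ Optimal Loss and a Network Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paying each market its marginal contribution makes a coupling of electricity markets truthful but can leave a deficit. The participation fee proposed to cover it depends on private costs. We study how much of the gain from coupling can be guaranteed by a mechanism that is truthful, voluntary and free of deficit. Costs are smooth and strongly convex with known curvature bounds, prices are unrestricted, the monitored lines are public, and every price movement reaches at least two areas. Let $\sigma$ be the largest share of supply flexibility that one area can hold in any price direction. We show that the least worst-case fraction lost, over all mechanisms, is $\sigma^2(1+O(\sqrt\sigma))$ as $\sigma\to0$, uniformly over networks. We then identify a rank invariant $\tau$ of the network that acts as the number of competitors. If $\tau>2$, a positive fraction of the gain can be guaranteed. Among mechanisms whose schedule stays implementable under common ownership of any two areas, this condition is also necessary, and the supremum of the guarantee over curvatures is exactly $1-(\tau-1)^{-2}$. This class includes all rules that minimize reported cost plus a fixed penalty. Finally, we consider areas that bargain over bilateral tieline variables with spare capacity and bounded, privately known prices. There the best guarantee of any mechanism, on instances with price gap at least $\delta$, is of order $1/\ln(1/\delta)$.
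\end{abstract}

\section{Introduction}

Neighboring electricity markets are usually cleared by separate operators, and their prices often differ. A coupling mechanism turns these differences into savings by rescheduling generation across areas. Each operator knows its own costs and answers to its own participants. The mechanism should therefore be truthful, should leave no area worse off than under its initial schedule, and should need no subsidy. We call a mechanism with these three properties \emph{admissible}.

Garcia, Khatami, Eksin and Sezer \cite{GKES} pay each area an estimate of its marginal contribution and cover the deficit with a uniform participation fee. Their guarantees on participation and on the budget apply together when the fee equals the smallest marginal contribution and the remaining information rents are at most the total saving. Both conditions involve private costs, and the second can fail with three areas (Section \ref{sec.toy}). This leaves a basic question. How much of the saving can an admissible mechanism guarantee, and how does the answer depend on the network?

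In this paper we study this question for smooth, strongly convex costs. The designer knows bounds on the slopes of the supply curves, but has no prior and no bound on prices. We first assume that the monitored lines are public and that every price movement reaches at least two areas (Section \ref{sec.model}). We replace the fee by a quadratic \emph{hurdle cost} computed from public data (Section \ref{sec.design}). Let $\sigma$ be the largest share of flexibility that one area can hold. We show that the least worst-case fraction $\ell^*$ of the saving that is lost, over all admissible mechanisms, randomized or not, satisfies
\[
\frac{\sigma}{1+4\sqrt\sigma}\le\sqrt{\ell^*}\le\frac{\sigma}{1-\sigma}
\]
on every such network (Theorem \ref{thm.loss}). Thus hurdle costs are asymptotically optimal, including the leading constant.

In the second part of the paper we ask which networks permit any positive guarantee. We define the \emph{thickness} $\tau$ of a network from the ranks of its shift factors. It equals the number of areas when no line is monitored. If $\tau>2$, hurdle costs guarantee a positive fraction for all slope bounds. For the converse we consider \emph{pair-implementable} mechanisms, a class that includes every rule minimizing reported cost plus a fixed penalty. These guarantee nothing if $\tau\le2$, and at most $1-(\tau-1)^{-2}$ if $\tau>2$. The latter bound is sharp for every network (Theorem \ref{thm.threshold}). For example, $A$ zones with generic shift factors and $f$ monitored lines are above the threshold exactly when $A\ge2f+3$. On radial networks the threshold holds for all admissible mechanisms (Corollary \ref{cor}).

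Finally we consider an architecture like that of \cite{GKES}, in which internal networks stay private and each tieline variable concerns two areas. This case lies on the threshold. We assume smooth costs, spare tieline capacity and bounded prices, with the price of some tieline variable private on both sides. The best guarantee of any admissible mechanism on instances with price gap at least $\delta$ is then of order $1/\ln(1/\delta)$ (Theorem \ref{thm.tie}).

All our mechanisms are direct. We do not model hard generation limits or bidding inside each market.

\section{Literature Review}

Our transfers are of the Vickrey--Clarke--Groves type \cite{Vickrey,Clarke,Groves}, as are those of \cite{GKES}. The conflict between efficiency, participation and the budget goes back to Myerson and Satterthwaite \cite{MS}, and our lower bounds start from their envelope argument. Hagerty and Rogerson \cite{HR} study bilateral trade in dominant strategies, and logarithmic guarantees for posted prices appear in \cite{CB}. Trade reduction \cite{McAfee} balances the budget with single-unit traders, also in spatial markets \cite{BNP}. These models have no loop flows.

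The closest work is by Andreyanov and Sadzik \cite{AS}. For exchange economies, even with interdependent values, they show that a price rising linearly in the traded quantity gives ex post truthfulness, participation and a budget surplus. They also show that the resulting loss has the optimal order when there are many agents. Our quadratic hurdle is a matrix version of their device. To our knowledge, the sharp constant, the network threshold and the logarithmic law obtained here are new. Our condition on the hurdles is the inequality form of the price impact equation for linear supply function equilibria \cite{Kyle,MR}, and $\tau>2$ extends the requirement of three traders known from that literature.

The paper is also related to recent work on the subsidy needed for exactly efficient trade. Yenmez \cite{Yenmez} gives a network test for self-financing in unit-demand matching markets with public outside trades. Le, H\"am\"al\"ainen and Barilla \cite{LHB} minimize the worst deficit under interim participation. With a known prior and Bayesian incentives, constant fractions of the gains from trade are attainable in several two-sided markets \cite{BCW}. In contrast, we allow no subsidy and no prior, and we minimize the loss.

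Finally, we borrow three mathematical ideas. The definition of $\tau$ is the dimension condition for Brascamp--Lieb inequalities \cite{BCCT}, and Lemma \ref{lem.tau} is a variant of the known link between that condition and matrix scaling. The proof of Theorem \ref{thm.threshold} adapts John's extremal ellipsoid argument \cite{John} and uses the four-cycle test for potentials of Monderer and Shapley \cite{MoSh}. We prove the versions that we need.

\section{Flow-Based Market Coupling}\label{sec.model}

\subsection{Centralized DC-OPF}

There are $A\ge2$ areas, each of which has cleared its own market. Let $y_a\in\R^{d_a}$ be the change in the injections of area $a$, with one coordinate per generating bus or zone. The change in its cost is $C_a(y_a)$, with $C_a(0)=0$. The \emph{gain} of a schedule $y$ is $G(y)=-\sum_aC_a(y_a)$, and the largest possible gain is
\begin{equation}\label{eq.opf}
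W=\max_{y\in Y}G(y),\qquad Y=\Big\{y:\ \sum_aB_a^Ty_a\in K\Big\}.
\end{equation}
The matrices $B_a\in\R^{d_a\times m}$ and the compact convex set $K\subset\R^m$ are public, and $0\in K$.

In a DC model with $f$ monitored lines we have $m=1+f$. The first column of $B_a$ consists of ones, and the others hold the shift factors of the lines. The set $K$ imposes power balance and the line limits. A \emph{price direction} $\lambda\in\R^m$ changes the nodal prices of area $a$ by $B_a\lambda$. We say that area $a$ \emph{feels} $\lambda$ if $B_a\lambda\ne0$.

We make two standing assumptions through Section \ref{sec.loss}.

\medskip\noindent
\textbf{Assumption (Competition)}: Every nonzero price direction is felt by at least two areas.

\medskip\noindent
\textbf{Assumption (Slope bounds)}: There are public matrices $0\prec M_a\preceq L_a$. The possible costs of area $a$ are all differentiable functions with $C_a(0)=0$ such that $C_a(y_a)-\frac12y_a^TM_ay_a$ and $\frac12y_a^TL_ay_a-C_a(y_a)$ are convex.

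\medskip
In particular, the initial prices $\nabla C_a(0)$ are private and unrestricted.

\subsection{Coupling Mechanisms}

A mechanism maps reported costs to a schedule in $Y$ and to transfers $t_a$ paid to the areas. The payoff of area $a$ is $t_a-C_a(y_a)$. The mechanism may randomize, in which case all quantities below are finite expectations over its own coins. The mechanisms that we construct are deterministic.

\begin{definition}
A mechanism is admissible if truthful reporting is a dominant strategy, every truthful area has a nonnegative payoff, and $\sum_at_a\le0$ at every profile. Its loss is the least $\ell$ such that its gain is at least $(1-\ell)W$ at every profile.
\end{definition}

The gain of an admissible mechanism is at least the sum of the payoffs, so its loss lies in $[0,1]$. We write $\ell^*$ for the infimum of the loss over all admissible mechanisms.

\begin{definition}
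A mechanism is pair-implementable if, for any two areas, some transfer rule makes its schedule rule truthful for a single firm that owns both areas and reports both costs.
\end{definition}

Nothing is required of the budget under these hypothetical transfers. Any rule that minimizes reported cost plus a report-independent penalty is pair-implementable, by Groves transfers. The penalty need not be convex and may exclude schedules. Thus the class contains cost-minimizing clearing with hurdle rates, dead bands, reduced transfer capacities or block trades, and finite lotteries over such rules.

\subsection{Market Share and Network Thickness}

The slope of the supply curve of area $a$ lies between $L_a^{-1}$ and $M_a^{-1}$. The \emph{largest share} $\sigma$ is the least number such that
\begin{equation}\label{eq.sigma}
(1-\sigma)\,B_a^TM_a^{-1}B_a\preceq\sigma\sum_{b\ne a}B_b^TL_b^{-1}B_b\qquad\text{for all }a.
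\end{equation}
It is the largest fraction of the market's response to a price movement that can come from one area. By the competition assumption, $0<\sigma<1$.

The \emph{thickness} of the network is
\begin{equation}\label{eq.tau}
\tau=\min_{\Lambda\ne0}\ \frac{\sum_a\dim(B_a\Lambda)}{\dim\Lambda},
\end{equation}
where $\Lambda$ ranges over subspaces of $\R^m$. It does not depend on the slopes. The following lemma relates the two quantities.

\begin{lemma}\label{lem.tau}
For all slope bounds, $\sigma\ge1/\tau$. The infimum of $\sigma$ over slope bounds with $M_a=L_a$ equals $1/\tau$.
\end{lemma}
\begin{proof}
See appendix.
\end{proof}

\section{A Self-Financing Design for Market Coupling}\label{sec.design}

Fix matrices $H_a\succ0$. Given the reports, let
\[
F_a(y_a)=C_a(y_a)+\tfrac12y_a^TH_ay_a,\qquad F(y)=\sum_aF_a(y_a).
\]
The \emph{hurdle mechanism} proceeds as follows.
\begin{enumerate}
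\item (Schedule) Choose the minimizer $\hat y$ of $F$ on $Y$.
\item (Exclusion) For each area $a$, compute $F^*_{-a}=\min\{F(y):y\in Y,\ y_a=0\}$.
\item (Transfers) Pay $t_a=F^*_{-a}-F(\hat y)+C_a(\hat y_a)$.
\end{enumerate}

\subsection{Incentive Compatibility}

The payoff of area $a$ is $F^*_{-a}-F(\hat y)$, with $F(\hat y)$ evaluated at its true cost and the other areas' reports. The first term does not depend on its own report, and a truthful report minimizes the second over $Y$. Hence truthful reporting is dominant and gives a nonnegative payoff. The mechanism is also pair-implementable.

\subsection{Budget Balance}

Let $p_a=\nabla F_a(\hat y_a)$ be the nodal prices. The congestion rent is $-\sum_ap_a\cdot\hat y_a$. It is nonnegative because $\hat y$ minimizes $F$ on the convex set $Y$ and $0\in Y$.

\begin{proposition}\label{prop.budget}
Suppose that
\begin{equation}\label{eq.H}
N_a:=\sum_{b\ne a}B_b^T(L_b+H_b)^{-1}B_b\ \succeq\ B_a^TH_a^{-1}B_a\qquad\text{for all }a.
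\end{equation}
Then $t_a\le p_a\cdot\hat y_a$ at every profile. Hence the mechanism is admissible and collects at least the congestion rent.
\end{proposition}
\begin{proof}
By the competition assumption $N_a\succ0$. We let the other areas replace the trade of area $a$. For $b\ne a$ put
\[
z_b=(L_b+H_b)^{-1}B_bN_a^{-1}B_a^T\hat y_a,
\]
and put $z_a=-\hat y_a$. Then $\sum_bB_b^Tz_b=0$, so the whole line $\hat y+\R z$ lies in $Y$. Optimality of $\hat y$ gives $\sum_{b\ne a}p_b\cdot z_b=p_a\cdot\hat y_a$. The schedule $\hat y+z$ is feasible in step 2, so the upper slope bounds give
\begin{align*}
F^*_{-a}-\sum_{b\ne a}F_b(\hat y_b)
&\le\sum_{b\ne a}\Big[p_b\cdot z_b+\tfrac12z_b^T(L_b+H_b)z_b\Big]\\
&=p_a\cdot\hat y_a+\tfrac12\hat y_a^TB_aN_a^{-1}B_a^T\hat y_a .
\end{align*}
The left side equals $t_a+\frac12\hat y_a^TH_a\hat y_a$. By Schur complements, \eqref{eq.H} is equivalent to $B_aN_a^{-1}B_a^T\preceq H_a$. The claim follows.
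\end{proof}

\subsection{Net Benefit from Coupling}

\begin{proposition}\label{prop.gain}
If $H_a\preceq hM_a$ for all $a$, then $G(\hat y)\ge\big(1-(\frac h{1+h})^2\big)W$ at every profile.
\end{proposition}
\begin{proof}
Let $H$ and $M$ be the block diagonal matrices with blocks $H_a$ and $M_a$, and let $q=\hat y^TH\hat y$. Optimality of $\hat y$ and strong concavity of $G$ give, for all $y\in Y$,
\[
G(y)\le G(\hat y)+(H\hat y)\cdot(y-\hat y)-\tfrac12(y-\hat y)^TM(y-\hat y).
\]
Maximizing the right side over all $y$ gives $W-G(\hat y)\le\frac12\hat y^THM^{-1}H\hat y\le hq/2$. Taking $y=0$ gives $G(\hat y)\ge(1+\frac1{2h})q$. Thus $W-G(\hat y)\le\frac{h^2}{2h+1}G(\hat y)$, which rearranges to the claim.
\end{proof}

\section{Efficiency Analysis}\label{sec.loss}

\subsection{Quadratic Costs}

For the lower bounds it suffices to use quadratic costs. Fix $Q_a$ with $M_a\preceq Q_a\preceq L_a$, and change coordinates in each area so that $Q_a=I$. This replaces $B_a$ by $Q_a^{-1/2}B_a$ and does not affect $\tau$. We consider the costs
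\[
C_a(y_a)=\tfrac12|y_a|^2-\theta_a\cdot y_a,\qquad\theta=(\theta_a)_a\in\R^d,\quad d=\sum_ad_a .
\]
Let $B$ be the matrix obtained by stacking the $B_a$. Let $S=\ker B^T$, and let $\Pi=I-B(B^TB)^{-1}B^T$ be the orthogonal projection onto $S$. We regard each $\R^{d_a}$ as a block of $\R^d$. By the competition assumption, $\Pi$ is injective on each block.

\begin{lemma}\label{lem.reduce}
Suppose an admissible mechanism has loss $s^2$, with $s\in[0,1]$. Then there are functions $x:\R^d\to S$ and $u_a:\R^d\to[0,\infty)$ such that
\begin{align}
u_a(\theta')&\ge u_a(\theta)+(\theta'-\theta)\cdot x(\theta)\quad\text{whenever $\theta'-\theta$ lies in block $a$},\label{eq.ic}\\
\sum_au_a(\theta)&\le\theta\cdot x(\theta)-\tfrac12|x(\theta)|^2,\label{eq.bb}\\
|x(\theta)-\Pi\theta|&\le s\,|\Pi\theta|.\label{eq.eff}
\end{align}
If the mechanism is pair-implementable, there is also a function $\Phi$ with $\Phi(0)=0$ such that, for each $a$, $\Phi-u_a$ does not depend on $\theta_a$.
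\end{lemma}
\begin{proof}
See appendix.
\end{proof}

Here $x$ and $u_a$ are the schedule and the payoffs, rescaled at large price differences. By \eqref{eq.ic}, $u_a$ is convex in $\theta_a$, and its increment along a segment in block $a$ is the line integral of $x$.

\subsection{The Optimal Loss}

\begin{theorem}\label{thm.loss}
Under the standing assumptions,
\[
\frac{\sigma}{1+4\sqrt\sigma}\le\sqrt{\ell^*}\le\frac{\sigma}{1-\sigma}.
\]
If $\sigma<1/2$, the hurdle mechanism with $H_a=\frac{\sigma}{1-2\sigma}M_a$ is admissible and has loss at most $(\frac\sigma{1-\sigma})^2$.
\end{theorem}
\begin{proof}
The proof has two parts. The first checks the hurdle mechanism, and the second bounds the information rents of an arbitrary mechanism.

If $\sigma\ge1/2$ the upper bound is trivial. Otherwise let $h=\sigma/(1-2\sigma)$, so that $h/(1+h)=\sigma/(1-\sigma)$. Since $L_b+hM_b\preceq(1+h)L_b$, inequality \eqref{eq.sigma} gives
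\[
N_a\succeq\frac{1-\sigma}{(1+h)\sigma}B_a^TM_a^{-1}B_a=B_a^TH_a^{-1}B_a .
\]
Propositions \ref{prop.budget} and \ref{prop.gain} now apply.

For the lower bound, let area 1 be an area for which \eqref{eq.sigma} is tight. Apply Lemma \ref{lem.reduce} with $Q_1=M_1$ and $Q_b=L_b$ for $b\ne1$. The first diagonal block of $I-\Pi$ has largest eigenvalue $\sigma$. Let $v$ be a corresponding unit eigenvector in block 1, and let $w=\Pi v$, with blocks $w_b$. Then $w_1=(1-\sigma)v$ and
\[
|w|^2=1-\sigma,\qquad\sum_{b\ne1}|w_b|^2=\sigma(1-\sigma),\qquad
\pi:=\sum_{b\ne1}|\Pi w_b|^2\le\sigma(1-\sigma).
\]
Let $\xi_b$, $b\ne1$, be independent and uniform on the grid $\{-1+2j/n:0\le j\le n\}$. They have mean zero, and their variance $\nu$ tends to $1/3$ as $n\to\infty$. For $t\in[0,1]$ put $\theta^t=tv+\sum_{b\ne1}\xi_bw_b$. Then
\begin{equation}\label{eq.var}
\E|\Pi\theta^t|^2=t^2(1-\sigma)+\nu\pi\le(1-\sigma)(t^2+\nu\sigma).
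\end{equation}
Write $e^t=x(\theta^t)-\Pi\theta^t$. This vector lies in $S$, and $|e^t|\le s|\Pi\theta^t|$.

For area 1, nonnegativity of $u_1(\theta^0)$ gives $u_1(\theta^1)\ge\int_0^1v\cdot x(\theta^t)\,dt$. We have $\E[v\cdot\Pi\theta^t]=t(1-\sigma)$ and $|v\cdot e^t|=|w\cdot e^t|\le\sqrt{1-\sigma}\,|e^t|$. With \eqref{eq.var} this yields
\begin{equation}\label{eq.u1}
\E u_1(\theta^1)\ge(1-\sigma)\Big[\tfrac12-s\big(\tfrac12+\sqrt{\nu\sigma}\big)\Big].
\end{equation}

For area $b\ne1$, we sum \eqref{eq.ic} along the grid, starting from $\xi_b=-1$. There are $(1-\xi)n/2$ grid points above $\xi$ and each step has length $2/n$. Therefore
\[
\E u_b(\theta^1)\ge\E\big[(1-\xi_b)\,w_b\cdot x(\theta^1)\big]
=|w_b|^2-\nu|\Pi w_b|^2+\E\big[(1-\xi_b)\,w_b\cdot e^1\big].
\]
The $w_b$ are orthogonal, so $\E\big|\sum_{b\ne1}(1-\xi_b)w_b\big|^2=(1+\nu)\sigma(1-\sigma)$. By the Cauchy--Schwarz inequality and \eqref{eq.var},
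\begin{equation}\label{eq.ub}
\sum_{b\ne1}\E u_b(\theta^1)\ge\sigma(1-\sigma)-\nu\pi-s(1-\sigma)(1+\nu)\sqrt\sigma .
\end{equation}

Since $x\in S$, the right side of \eqref{eq.bb} is at most $\frac12|\Pi\theta|^2$. Hence the sum of \eqref{eq.u1} and \eqref{eq.ub} is at most $\frac12(1-\sigma+\nu\pi)$. Using the bound on $\pi$ and dividing by $1-\sigma$, we get
\[
\sigma\big(1-\tfrac32\nu\big)\le s\Big[\tfrac12+(1+\nu+\sqrt\nu)\sqrt\sigma\Big].
\]
Let $n\to\infty$. Since $\frac43+\frac1{\sqrt3}<2$, we obtain $\sigma\le s(1+4\sqrt\sigma)$.
\end{proof}

The random perturbations serve to protect the rents of the small areas. Without them the designer could learn those areas' costs and extract the rents at no loss. The constants do not depend on the numbers of areas, buses or lines.

\subsection{The Network Threshold}

Theorem \ref{thm.loss} gives no positive guarantee when $\sigma\ge1/2$. We now show that the network, rather than the slopes, decides whether hurdles can give one. The last part of the next theorem uses a lemma on two traders.

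\begin{lemma}\label{lem.two}
Let $z,u_1,u_2$ be real functions of $(v,c)\in[0,2p]^2$, where $p>0$, and write $t=v-c$. Suppose that $z(v,c)$ is a subgradient of $u_1(\cdot,c)$ at $v$, that $-z(v,c)$ is a subgradient of $u_2(v,\cdot)$ at $c$, and that
\[
u_1,u_2\ge0,\qquad u_1+u_2\le tz-\tfrac12z^2 .
\]
If $tz-\frac12z^2\ge\frac12\rho t^2$ whenever $\delta\le t\le p$, then $\rho\le(2+o(1))/\ln(1/\delta)$ as $\delta\to0$. The term $o(1)$ depends only on $\delta$ and $p$.
\end{lemma}
\begin{proof}
See appendix.
\end{proof}

\begin{theorem}\label{thm.threshold}
Under the standing assumptions, $\tau>1$ and the following hold.
\begin{enumerate}
\item[(a)] If $\tau>2$, then for all slope bounds some hurdle mechanism is admissible and has loss less than $1$.
\item[(b)] For all slope bounds, every admissible pair-implementable mechanism has loss at least $\min\{1,(\tau-1)^{-2}\}$.
\item[(c)] The bound in (b) is the infimum of the loss over such mechanisms and over slope bounds with $M_a=L_a$.
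\item[(d)] If some nonzero price direction is felt by only two areas, every admissible mechanism has loss $1$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) By Lemma \ref{lem.tau} there are $E_a\succ0$ and $\sigma_0<1/2$ such that $X_a=B_a^TE_aB_a$ satisfies $(1-\sigma_0)X_a\preceq\sigma_0\sum_{b\ne a}X_b$ for all $a$. Take $H_a=kE_a^{-1}$, with $k$ so large that $L_a\preceq\frac{1-2\sigma_0}{\sigma_0}H_a$ for all $a$. Then $L_b+H_b\preceq\frac{1-\sigma_0}{\sigma_0}H_b$, and so
\[
N_a\succeq\frac{\sigma_0}{k(1-\sigma_0)}\sum_{b\ne a}X_b\succeq\frac1kX_a=B_a^TH_a^{-1}B_a .
\]
Propositions \ref{prop.budget} and \ref{prop.gain} give the claim.

\medskip
(b) Take $Q_a=L_a$. We proceed in four steps.

\emph{Step 1: a subspace on which competition is weakest.} Let $\Lambda$ attain the minimum in \eqref{eq.tau}. Regard $V_a=B_a\Lambda$ as a subspace of block $a$. Put
\[
U_a=\Pi V_a,\qquad U=\sum_aU_a,\qquad D=\dim U.
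\]
Since $\Pi$ is injective on blocks, $\sum_a\dim U_a=\tau\dim\Lambda$ and $D\ge1$. The space $\bigoplus_aV_a$ contains $B\Lambda$, which has dimension $\dim\Lambda$ and is annihilated by $\Pi$. Hence $D\le(\tau-1)\dim\Lambda$. This shows that $\tau>1$ and that
\begin{equation}\label{eq.dims}
\sum_a\dim U_a\ge\frac{\tau}{\tau-1}D .
\end{equation}

\emph{Step 2: the potential.} Suppose the mechanism has loss $s^2<1$, and take $x,u_a,\Phi$ from Lemma \ref{lem.reduce}. The function $\Phi$ satisfies \eqref{eq.ic} in every block, and $|x(\theta)|\le2|\theta|$. So $\Phi$ is locally Lipschitz, and $\nabla\Phi=x$ wherever $\Phi$ is differentiable, which is almost everywhere.

We may integrate this gradient along almost every translate of a given segment and pass to the limit by continuity. Since $x\in S$, this gives $\Phi(\theta)=\Phi(\Pi\theta)$. By \eqref{eq.eff} it also gives
\[
\tfrac12(1-s)|\theta|^2\le\Phi(\theta)\le|\theta|^2\qquad(\theta\in U).
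\]
Every $r\in U_a$ is the projection of a vector in block $a$. Using \eqref{eq.ic} and $u_a\ge0$, we obtain for $\theta\in U$ and $r\in U_a$
\begin{equation}\label{eq.phi}
\Phi(\theta+r)\ge\Phi(\theta)+r\cdot x(\theta),\qquad u_a(\theta)\ge\Phi(\theta)-\Phi(\theta+r).
\end{equation}

\emph{Step 3: an extremal quadratic.} For $\omega\in U$ let $\varphi(\omega)=\sup_{R>0}\Phi(R\omega)/R^2$. The functions in this supremum are uniformly Lipschitz on bounded sets. Thus $\varphi$ is continuous and positively homogeneous of degree two.

Consider the symmetric operators $T$ on $U$ for which $q(\omega)=\frac12\omega^TT\omega$ is at least $\varphi(\omega)$ everywhere. This family is nonempty and closed, and all its members satisfy $T\succeq(1-s)I$. Hence it has a member $T$ of least determinant. Let $\Omega$ be the compact set of unit vectors at which $q=\varphi$. We claim that
\begin{equation}\label{eq.john}
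T^{-1}=\sum_jc_j\,\omega_j\omega_j^T\qquad\text{for finitely many }c_j>0,\ \omega_j\in\Omega .
\end{equation}
The convex cone generated by these matrices $\omega\omega^T$ is closed, since they form a compact set and have trace one. If the claim fails, separation gives a symmetric $Z$ with $\tr(T^{-1}Z)<0$ and $\omega^TZ\omega\ge0$ on $\Omega$. Adding a small multiple of $I$ makes the last inequality strict. For small $\epsilon>0$, the operator $T+\epsilon Z$ then belongs to the family and has smaller determinant, a contradiction.

\emph{Step 4: the budget at the contact points.} Fix $\omega\in\Omega$. Choose $R_k>0$ such that $\Phi(R_k\omega)/R_k^2\to q(\omega)$ and $x(R_k\omega)/R_k$ converges to some $\zeta$. Since $\Phi\le q$ on $U$, the first inequality in \eqref{eq.phi} gives in the limit
\[
q(\omega+r)\ge q(\omega)+r\cdot\zeta\qquad(r\in U_a).
\]
So $r\cdot\zeta=r\cdot T\omega$ for all $r\in U_a$. The $U_a$ span $U$, so the projection of $\zeta$ onto $U$ is $T\omega$.

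Let $P_a$ be the orthogonal projection onto $T^{1/2}U_a$. The second inequality in \eqref{eq.phi} gives
\[
\liminf_k\frac{u_a(R_k\omega)}{R_k^2}\ge q(\omega)-\min_{r\in U_a}q(\omega+r)=\tfrac12|P_aT^{1/2}\omega|^2 .
\]
Therefore \eqref{eq.bb} implies
\[
\tfrac12\sum_a|P_aT^{1/2}\omega|^2\le\omega\cdot\zeta-\tfrac12|\zeta|^2\le\omega^TT\omega-\tfrac12|T\omega|^2 .
\]
Summing with the weights in \eqref{eq.john} yields
\[
\sum_a\dim U_a\le2D-\tr T\le(1+s)D .
\]
By \eqref{eq.dims}, $s\ge1/(\tau-1)$.

\medskip
(c) For $\tau\le2$ there is nothing to prove. For $\tau>2$, use Lemma \ref{lem.tau} to let $\sigma\to1/\tau$ in Theorem \ref{thm.loss}. Then $\sigma/(1-\sigma)\to1/(\tau-1)$.

\medskip
(d) Let only areas 1 and 2 feel $\lambda$, and apply Lemma \ref{lem.reduce} with $Q_a=L_a$. Regard $B_1\lambda$ as a vector in block 1, and scale $\lambda$ so that $w=\Pi B_1\lambda$ is a unit vector. Take $\theta_1=vB_1\lambda$, $\theta_2=cB_2\lambda$, and all other blocks zero. Then $\Pi\theta=tw$ with $t=v-c$.

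Put $z=w\cdot x$. Since $x\in S$, we have $z=(B_1\lambda)\cdot x_1=-(B_2\lambda)\cdot x_2$. Moreover
\[
tz-\tfrac12z^2\ge\theta\cdot x-\tfrac12|x|^2\ge\tfrac12(1-s^2)t^2 ,
\]
where the last step is \eqref{eq.eff}. Thus Lemma \ref{lem.two} applies with $\rho=1-s^2$ and every $\delta>0$. Hence $s=1$.
\end{proof}

Part (b) thus rests on a count of dimensions. At the contact points, the rent of each area is proportional on average to the number of trade directions that it controls. The budget can pay for each direction at most twice, and only in the limit of vanishing trade.

\begin{remark}
{\bf (Computation)} The hurdles in (a) are found by solving the linear matrix inequalities $E_a\succ0$ and $X_a\prec\sum_{b\ne a}X_b$, and then scaling. These inequalities say that no area holds half of the weight in any price direction. They involve no cost data.
\end{remark}

\begin{corollary}\label{cor}
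Consider the DC model with $f$ monitored lines, under the standing assumptions.
\begin{enumerate}
\item[(i)] Suppose each area has one variable and any $1+f$ of the rows $B_a$ are linearly independent. Then $\tau=A/(1+f)$. An admissible pair-implementable mechanism with loss less than $1$ exists if and only if $A\ge2f+3$.
\item[(ii)] Suppose the network is a tree, the variables are bus injections, and the monitored lines cut the tree into zones. Then $\ell^*<1$ if and only if at least three areas have a variable in every zone.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) The competition assumption gives $A>m=1+f$. A subspace of dimension $k$ is annihilated by at most $m-k$ rows. Its ratio in \eqref{eq.tau} is therefore at least $(A-m+k)/k\ge A/m$, with equality for $k=m$. Now apply parts (a) and (b) of Theorem \ref{thm.threshold}.

(ii) On a tree we may use the $1+f$ zonal prices as coordinates for $\lambda$. If a zone contains only two areas, part (d) applies to its price. Otherwise, given $\Lambda$ of dimension $k$, choose $k$ zones onto whose coordinates $\Lambda$ projects bijectively. Then $\dim(B_a\Lambda)$ is at least the number of these zones in which area $a$ has a variable. Hence $\tau\ge3$, and part (a) applies.
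\end{proof}

\subsection{A Toy Example}\label{sec.toy}

Take three areas with no monitored line and costs $\frac12y_a^2+p^0_ay_a$, where the initial prices are $p^0=(20,30,70)$. The efficient schedule is $(20,10,-30)$, with $W=700$. The marginal contributions are $(300,75,675)$, so paying them leaves a deficit of $350$. The largest uniform fee that every area accepts is $75$, and it raises only $225$. No uniform fee works here, even if the costs are known.

With $M_a=L_a=1$ we have $\sigma=1/3$ and $H_a=1$. The hurdle mechanism schedules $(10,5,-15)$ and pays $(400,200,-600)$. The budget balances, and the payoffs $(150,37.5,337.5)$ add up to $\frac34W$. By Theorem \ref{thm.threshold}, no admissible pair-implementable mechanism has a better guarantee. Table \ref{tab} shows the effect of monitored lines.

\begin{table}[h]
\centering
\caption{Supremum over slopes of the fraction of $W$ guaranteed by admissible pair-implementable mechanisms, in the setting of Corollary \ref{cor}(i)}\label{tab}
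\medskip
\begin{tabular}{c cccccc}
\hline
Areas & $f=0$ & $f=1$ & $f=2$ & $f=3$ & $f=4$ & $f=5$\\ \hline
3 & $3/4$ & $0$ & -- & -- & -- & --\\
6 & $24/25$ & $3/4$ & $0$ & $0$ & $0$ & --\\
12 & $120/121$ & $24/25$ & $8/9$ & $3/4$ & $24/49$ & $0$\\ \hline
\end{tabular}
\end{table}

\section{Coupling Through Tieline Variables}

When internal networks are private, the cost of an area depends on the state of each of its tielines. Let $y\in\R^n$ now list the changes in these variables, and suppose that \emph{each coordinate is shared by exactly two areas}. For a controllable link the coordinate is the flow. An AC tieline whose end buses serve no other tieline contributes its flow and the mean of its two end angles. One angle is fixed as the reference.

The cost $C_a$ of area $a$ depends only on the coordinates that it shares. It vanishes at zero and is drawn from a set $\mathcal C_a$, and all combinations of costs are possible. We call $\theta=-\nabla C(0)$ the \emph{price gap}, where $C=\sum_aC_a$. The standing assumptions are replaced by the following ones.

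\medskip\noindent
\textbf{Assumption (Spare capacity)}: The feasible set is closed and convex and contains a box $[-r,r]^n$ with $r>0$.

\medskip\noindent
\textbf{Assumption (Bounded data)}: At every profile, $C$ is $\mu$-strongly convex, $\nabla C$ is $L$-Lipschitz, and $|\theta|\le\bar\theta$.

\medskip\noindent
\textbf{Assumption (Private prices)}: There are a quadratic profile $(C^0_a)$ with zero price gap, a number $p>0$, and a coordinate $i$ shared by areas 1 and 2, such that $C^0_1-vy_i\in\mathcal C_1$ and $C^0_2+cy_i\in\mathcal C_2$ for all $v,c\in[0,2p]$.

\medskip
Let $\rho(\delta)$ be the supremum of the fractions of $W$ that an admissible mechanism can guarantee on all profiles with $|\theta|\ge\delta$.

\begin{theorem}\label{thm.tie}
Under these three assumptions,
\[
\frac{2}{2L/\mu-1}\le\liminf_{\delta\to0}\rho(\delta)\ln\frac1\delta\le\limsup_{\delta\to0}\rho(\delta)\ln\frac1\delta\le2 .
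\]
One deterministic mechanism, which does not depend on $\delta$, achieves the lower bound.
\end{theorem}
\begin{proof}
See appendix.
\end{proof}

The two bounds coincide when $L=\mu$, and neither depends on the size of the network.

\begin{remark}
{\bf (Tielines vs Flow-Based Constraints)} When each tieline variable is a matter between two areas, the guarantee tends to zero however many areas join. When the critical lines are public and $\tau>2$, it stays positive at all price gaps. Within these models, the choice between the two architectures decides whether a fixed fraction of the saving can be financed.
\end{remark}

\section{Conclusions}

We have studied couplings that are truthful, voluntary and free of deficit at every cost profile, for smooth and strongly convex costs. With public monitored lines and a small largest share $\sigma$, the optimal loss over all mechanisms is asymptotic to $\sigma^2$. Among pair-implementable mechanisms, a positive guarantee exists exactly when the thickness of the network exceeds two. Bilateral tieline variables permit only a logarithmic guarantee.

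Two restrictions remain. On meshed networks with $\tau\le2$ in which every price direction is felt by at least three areas, we have not determined whether a mechanism that is not pair-implementable can give a positive guarantee. Our budget guarantees also use an upper bound on curvature, which excludes hard generation limits.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem.tau}}

For matrices $E_a\succeq0$ write $X_a=B_a^TE_aB_a$ and $X=\sum_aX_a$.

Take $E_a=L_a^{-1}$. Since $M_a^{-1}\succeq L_a^{-1}$, inequality \eqref{eq.sigma} gives $X_a\preceq\sigma X$. Restrict these quadratic forms to a subspace $\Lambda$. There $X^{-1}X_a$ has rank $\dim(B_a\Lambda)$ and eigenvalues in $[0,\sigma]$. Thus
\[
\dim\Lambda=\sum_a\tr(X^{-1}X_a)\le\sigma\sum_a\dim(B_a\Lambda),
\]
and $\sigma\ge1/\tau$.

Conversely, fix $0<t<\tau$. We claim that some $E_a\succeq0$ satisfy $X-tX_a\succ0$ for all $a$. A small perturbation then makes the $E_a$ positive definite, and $M_a=L_a=E_a^{-1}$ has $\sigma\le1/t$.

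Suppose the claim fails. The convex cone of tuples $(X-tX_a)_a$ then misses the open cone of positive definite tuples. By separation there are $Z_a\succeq0$, not all zero, such that $\sum_a\tr[Z_a(X-tX_a)]\le0$ for all choices of $E_a\succeq0$. With $Z=\sum_aZ_a$, this means that
\[
B_a(tZ_a-Z)B_a^T\succeq0\qquad\text{for all }a.
\]
Let $\Lambda$ be the range of $Z$, and write $Z=JJ^T$ with $J$ of full column rank $k=\dim\Lambda$. Then $Z_a=JY_aJ^T$, with $Y_a\succeq0$ and $\sum_aY_a=I_k$. The form $tY_a-I_k$ is nonnegative on the row space of $B_aJ$, whose dimension is $\dim(B_a\Lambda)$. Hence $t\tr Y_a\ge\dim(B_a\Lambda)$. Summing over $a$ gives $tk\ge\tau k$, a contradiction.\qed

\subsection{Proof of Lemma \ref{lem.reduce}}

Let $\bar x(\theta)$ and $\bar u_a(\theta)\ge0$ be the expected schedule and payoffs under truthful reporting. Truthfulness gives \eqref{eq.ic} for these functions. By the budget constraint and Jensen's inequality, they also satisfy \eqref{eq.bb}, whose right side is at least the expected gain. The schedule $\Pi\theta$ is feasible, so $W\ge\frac12|\Pi\theta|^2$. Therefore
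\begin{equation}\label{eq.pre}
\theta\cdot\bar x(\theta)-\tfrac12|\bar x(\theta)|^2\ge\tfrac12(1-s^2)|\Pi\theta|^2 .
\end{equation}
In particular $|\bar x(\theta)|\le2|\theta|$. By \eqref{eq.bb}, $\bar u_a(\theta)\le\frac12|\theta|^2$.

Suppose the mechanism is pair-implementable. The payoff of a firm owning areas $a$ and $b$ satisfies \eqref{eq.ic} in both blocks. So the line integral of $\bar x$ vanishes around every rectangle with two sides in block $a$ and two in block $b$. Let $\bar\Phi(\theta)$ be the line integral of $\bar x$ from $0$ to $\theta$, moving one block at a time. Exchanging two consecutive moves does not change it, so the order is irrelevant. Moving block $a$ last shows that $\bar\Phi-\bar u_a$ does not depend on $\theta_a$. Also $|\bar\Phi(\theta)|\le A|\theta|^2/2$.

For $R\ge1$ consider the functions $\bar x(R\theta)/R$, $\bar u_a(R\theta)/R^2$ and, where defined, $\bar\Phi(R\theta)/R^2$. They have all the properties above and are pointwise bounded in $R$. By Tychonoff's theorem they have a pointwise cluster point $(x,u_a,\Phi)$ as $R\to\infty$. Each property is a closed condition on finitely many values, so it passes to this limit. Since $B^T\bar x\in K$ and $K$ is bounded, we have $x\in S$. For $x\in S$, inequality \eqref{eq.pre} is equivalent to \eqref{eq.eff}.\qed

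\subsection{Proof of Lemma \ref{lem.two}}

The function $z$ is monotone in each variable and hence Lebesgue measurable. Since $tz-\frac12z^2\ge0$, we have $0\le z\le2t$ when $t>0$. For $t\in(0,p]$ and $c\in[0,p]$, the subgradient conditions and $u_1,u_2\ge0$ give
\[
u_1(c+t,c)\ge\int_0^tz(c+w,c)\,dw,\qquad u_2(c+t,c)\ge\int_0^tz(c+t,c+t-w)\,dw .
\]
Put $\bar z(t)=\frac1p\int_0^pz(c+t,c)\,dc$, which is defined for almost every $t$, and $Z(t)=\int_0^t\bar z$. Averaged over $c\in[0,p]$, the first integral equals $Z(t)$. In the second, the range of averaging is shifted by $t-w$. Its average is therefore at least $Z(t)-\frac1p\int_0^t2w(t-w)\,dw$. By Jensen's inequality, for almost every $t$,
\[
t\bar z-\tfrac12\bar z^2\ge2Z-\frac{t^3}{3p}.
\]
Let $g=Z/t^2\in[0,1]$, $\eta=\bar z/t\ge0$ and $\epsilon=t/(3p)$. The inequality reads $\eta-\frac12\eta^2\ge2g-\epsilon$. Hence $\eta\ge\max\{0,2g-\epsilon\}$, and so $\frac12\eta^2\ge2g^2-2\epsilon$. It follows that
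\begin{equation}\label{eq.ode}
tg'=\eta-2g\ge\tfrac12\eta^2-\epsilon\ge2g^2-t/p .
\end{equation}

Let $J=\ln(1/\delta)$ be large. We may assume $\rho>1/J$. The hypothesis gives $z\ge\rho t/2$ for $\delta\le t\le p$. On the interval $[J\delta,J^{-2}]$ we therefore have
\[
g\ge\frac\rho4(1-J^{-2})\ge\frac1{5J}.
\]
There \eqref{eq.ode} implies $-(1/g)'\ge2/t-25J^2/p$. Integrating over the interval gives
\[
\frac{4}{\rho(1-J^{-2})}\ge\frac1{g(J\delta)}\ge2J-6\ln J-\frac{25}p .
\]
Thus $\rho\le(2+o(1))/J$.\qed

\subsection{Proof of Theorem \ref{thm.tie}}

\emph{Upper bound.} On the profiles in the private prices assumption, the total cost is $\frac12y^TQy-ty_i$, with $Q\succ0$ fixed and $t=v-c$. Put $q=1/(Q^{-1})_{ii}$, so that $y^TQy\ge qy_i^2$. Decrease $p$ so that the unconstrained optimum is feasible for $0\le t\le p$. For these $t$ we have $W=t^2/(2q)$ and $|\theta|=t$.

Given an admissible mechanism, let $z=q\,\E y_i$, and let $u_1,u_2$ be $q$ times the payoffs of areas 1 and 2. By Jensen's inequality, $q$ times the expected gain is at most $tz-\frac12z^2$. Thus the hypotheses of Lemma \ref{lem.two} hold, and the upper bound follows.

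\medskip
\emph{The mechanism.} Let $k=L-\mu/2$ and $N=2+\bar\theta/(kr)$. For $|t|\le r$ put
\[
h(t)=kt^2\big(N+\ln(r/|t|)\big),\qquad h(0)=0 .
\]
This function is convex and continuously differentiable, and
\begin{equation}\label{eq.h}
th'(t)=2h(t)-kt^2 .
\end{equation}
Let $H(y)=\sum_jh(y_j)$ and $F=C+H$. Run steps 1--3 of Section \ref{sec.design} with this $F$ on the box $[-r,r]^n$. In step 2, set all coordinates shared by area $a$ to zero. As before, the mechanism is truthful and area $a$ has payoff $u_a=F^*_{-a}-F(\hat y)\ge0$.

Since $F(\hat y)\le0$, we have $kN|\hat y|^2\le H(\hat y)\le\theta\cdot\hat y$. So $|\hat y|<r$, and therefore $\nabla C(\hat y)=-\nabla H(\hat y)$.

\medskip
\emph{Budget.} Compare $\hat y$ with the point obtained by setting the coordinates of area $a$ to zero. Smoothness of $C$ gives
\[
u_a\le\sum_{j\text{ shared by }a}\Big[\hat y_jh'(\hat y_j)-h(\hat y_j)+\tfrac L2\hat y_j^2\Big].
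\]
Strong convexity gives $G(\hat y)\ge\hat y\cdot\nabla H(\hat y)+\frac\mu2|\hat y|^2$. Each coordinate is shared by two areas, so by \eqref{eq.h}
\[
-\sum_at_a=G(\hat y)-\sum_au_a\ge2H(\hat y)-\hat y\cdot\nabla H(\hat y)-k|\hat y|^2=0 .
\]

\medskip
\emph{Gain.} By smoothness, \eqref{eq.h} and $k\ge L/2$,
\[
G(\hat y)\le\hat y\cdot\nabla H(\hat y)+\tfrac L2|\hat y|^2\le2H(\hat y).
\]
Since $-F(\hat y)=G(\hat y)-H(\hat y)$, this gives $G(\hat y)\ge-2F(\hat y)$.

Now let $|\theta|\ge\delta$, and put $\eta=1/(2k\ln(1/\delta))$ and $z=\eta\theta$. For small $\delta$ the point $z$ lies in the box. A distribution on $n$ points has entropy at most $\ln n$, so $H(z)\le k|z|^2\big(N+\ln(r\sqrt n/|z|)\big)$. Therefore
\[
-F(\hat y)\ge-F(z)\ge\eta|\theta|^2\Big[1-\eta\Big(\tfrac L2+kN+k\ln\frac{r\sqrt n}{\eta\delta}\Big)\Big]
=\big(\tfrac12-o(1)\big)\eta|\theta|^2 ,
\]
uniformly over these profiles. Since $W\le|\theta|^2/(2\mu)$, we conclude that
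\[
\frac{G(\hat y)}W\ge(1-o(1))\frac{\mu}{k\ln(1/\delta)} .
\]
The lower bound follows because $\mu/k=2/(2L/\mu-1)$.\qed

\end{document}
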